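# Frozen Noise RLC Circuits and the Limit of the RC Distributed Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex distributed optimization in which each node accesses its own compact convex set in $\mathbb R^n$ by linear minimization. The RC method of Yu and Açıkmeşe converges at rate $O(1/\sqrt k)$. We prove that no prescribed step sizes, resistances and injected currents improve the order of its worst-case consensus error, even when $n=2$. We then construct an RLC circuit driven by Gaussian noise that is sampled once and replayed periodically. If a Lagrange multiplier exists and the horizon is known, its objective and consensus errors after $k$ linear minimizations per node are $O(n^{3/4}(\log k/k)^{2/3})$ with high probability. Between oracle calls, the method only forms linear combinations with prescribed coefficients. The bound improves on $1/\sqrt k$ once $k$ exceeds $n^{9/2}$, up to logarithmic factors.

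## I. Introduction

The nodes of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ wish to solve

$$
\begin{array}{ll}
\text{minimize} & \sum_{i\in\mathcal V} f_i(x_i)\\
\text{subject to} & x_i=x_j\ \ \forall\{ij\}\in\mathcal E,\qquad x_i\in X_i\ \ \forall i\in\mathcal V.
\end{array}\tag{1}
$$

Only node $i$ has access to the smooth convex function $f_i$ and the compact convex set $X_i\subset\mathbb R^n$. It reaches the set through a *linear minimization oracle*, which maps $c_i$ to a point of $\operatorname{argmin}_{y\in X_i}\langle c_i,y\rangle$.

Yu and Açıkmeşe [1] derived a method for (1) from an RC circuit. It makes one oracle call and one exchange with neighbors per iteration, and its error is $O(1/\sqrt k)$. The same order in oracle calls is attained by homotopy and augmented Lagrangian conditional gradient methods [2], [3] and by decentralized sliding [4]. The rate $O(1/k)$ of [5] requires all nodes to share one set. Other fast rates for such methods use additional structure, for example polyhedral sets and strongly convex objectives [6]. The conclusion of [1] asks whether another circuit, such as the RLC circuit of [7], leads to a better algorithm.

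Existing results leave this question open. The lower bounds of [8], [9] rule out an improvement only when the dimension grows with $k$. The low-dimensional lower bounds of [10], [11] concern exact line search or short steps. In fixed dimension, cutting-plane methods need only a logarithmic number of oracle calls [12], [13], far fewer than any method considered here. However, they maintain localization sets and solve geometric subproblems between calls. A circuit only adds and rescales vectors, with coefficients fixed in advance. This leads to the following question:

*In a fixed dimension, can a circuit with prescribed coefficients converge faster than $1/\sqrt k$, uniformly over all convex sets of a given radius?*

We show that the answer depends on the circuit.

1. We construct an RLC method whose error is $O(n^{3/4}(\log k/k)^{2/3})$ with high probability, for a known horizon and under the multiplier assumption of [1]. Each iteration uses one oracle call and at most one exchange with neighbors. The result extends to approximate oracles and composite local constraints.
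2. We prove that no tuning of the RC method achieves this. For each $k$ we give three planar examples. Every prescribed choice of step sizes, resistances and injected currents leaves consensus error $\Omega(1/\sqrt k)$ on one of them.

Our construction builds on several known ideas. Without noise, its recursion is Lan's primal-dual averaging conditional gradient method [9], applied to the quadratic penalty used in [1], [2]. Smoothing a nonlinearity by an injected signal is called dither in control [14] and randomized smoothing in optimization [15]. The closest work is that of Dubois-Taine, Bach, Berthet and Taylor [16]. They accelerate the conditional gradient method by averaging oracle calls with *fresh* perturbations, which reduces the number of parallel rounds but not the order of the total number of calls. Our new step is to reuse the *same* perturbations in every round. We show that this yields an inexact oracle in the sense of [17] whose error is quadratic in the inverse batch size. To our knowledge, this gives the first method with prescribed linear updates whose worst-case exponent for (1) exceeds $1/2$ in every fixed dimension.

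Section II fixes notation. Sections III and IV give the method and its guarantees, and Section V treats composite constraints. Section VI gives the lower bound, and Section VII concludes.

## II. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For matrices, $\|\cdot\|$ is the spectral norm. Let $m=|\mathcal V|$. A vector $x\in\mathbb R^{mn}$ has one block $x_i\in\mathbb R^n$ per node.

### A. Graph theory

Let $\overline E$ be the incidence matrix of any orientation of $\mathcal G$. Set $E=\overline E\otimes I_n$ and $L=EE^\top$. Then

$$
\|E^\top x\|^2=\sum_{\{ij\}\in\mathcal E}\|x_i-x_j\|^2,\qquad (Lx)_i=\sum_{j:\{ij\}\in\mathcal E}(x_i-x_j).
$$

We call $\|E^\top x\|$ the consensus error. Multiplication by $L$ costs one exchange with neighbors.

### B. Convex analysis

A convex function $F$ is $\Lambda$-smooth if $\nabla F$ is $\Lambda$-Lipschitz. In that case

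$$
0\le F(x')-F(x)-\langle\nabla F(x),x'-x\rangle\le\tfrac\Lambda2\|x'-x\|^2.\tag{2}
$$

For a nonempty closed convex set $Y$, let $N_Y$ be its normal cone and $P_Y$ the projection onto it. The function $\frac12\|x-P_Y(x)\|^2$ is convex and $1$-smooth, with gradient $x-P_Y(x)$.

## III. Algorithm

With $f(x)=\sum_i f_i(x_i)$ and $X=\prod_iX_i$, problem (1) asks to minimize $f$ over $X$ subject to $E^\top x=0$.

In the circuit of [1], node $i$ is a pin with potential $x_i$, joined to the ground by a capacitor and a nonlinear resistor. Each edge carries a resistor of conductance $r$. If we also attach a current source $d_i$ to each pin, the iteration becomes

$$
\begin{aligned}
y^t&\in\operatorname*{argmin}_{y\in X}\ \langle\nabla f(x^t)+r_tLx^t+d^t,\ y\rangle,\\
x^{t+1}&=x^t+\alpha_t(y^t-x^t).
\end{aligned}\tag{RC}
$$

The method of [1] is the case $\alpha_t=2/(t+1)$, $r_t=r_0\sqrt{t+1}$ and $d^t=0$.

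We make two changes. First, we put an inductor in series with each edge resistor and give the ground branches the same time constant, as in Table I.

**Table I. Branch laws, with $I$ the branch current.**

| branch | law |
|---|---|
| edge resistor and inductor | $\frac t2\dot I+I=r(x_i-x_j)$ |
| ground branch | $\frac t2\dot I+I=\nabla f_i(x_i)$ |
| capacitor | $I=\dot x_i$ |
| source | $I=d_i$ |

Let $q_i$ be the total current leaving pin $i$ through branches of the first two types. Kirchhoff's current law gives

$$
\tfrac t2\,\dot q=\nabla f(x)+rLx-q,\qquad \dot x=-q-d.
$$

Second, we let the source play a fixed recording of noise in a loop, with decreasing amplitude. Before the run, each node draws its blocks of $B$ independent vectors $\xi^1,\dots,\xi^B\sim\mathcal N(0,I_{mn})$. These vectors are never redrawn.

The circuit motivates the following iteration. Let $\alpha_t=2/(t+1)$ and $A_t=t(t+1)/2$. Start from a fixed $x^0=z^0\in X$ and $q^0=0$. In period $t=1,\dots,T$, compute

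$$
\begin{aligned}
w^t&=x^{t-1}+\alpha_t(z^{t-1}-x^{t-1}),\\
q^t&=q^{t-1}+\alpha_t\big(\nabla f(w^t)+rLw^t-q^{t-1}\big),\\
y^{t,b}&\in\operatorname*{argmin}_{y\in X}\ \Big\langle q^t+\frac{s}{A_t}\xi^b,\ y\Big\rangle,\qquad b=1,\dots,B,\\
z^t&=\frac1B\sum_{b=1}^By^{t,b},\\
x^t&=x^{t-1}+\alpha_t(z^t-x^{t-1}).
\end{aligned}\tag{RLC}
$$

The points $w^t$, $z^t$ and $x^t$ lie in $X$, and every linear minimization splits across the nodes. We count each pair $(t,b)$ as one iteration, so the run has $k=BT$ iterations.

**Remark 1.** Each iteration costs a node one oracle call and $O(n)$ arithmetic operations. The gradient evaluation and the exchange with neighbors occur only once per period. Unlike in (RC), each node also stores $B$ noise vectors.

## IV. Convergence

We work under the assumptions of [1], with a radius bound in place of their diameter bound. All proofs are in the Appendix.

**Assumption 1.** The graph $\mathcal G$ is undirected and connected. Each $f_i$ is convex and $\beta$-smooth, with $\beta>0$. Each $X_i$ is nonempty, compact and convex, and lies in the ball of radius $R>0$ about the origin.

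**Assumption 2.** There are $x^\star\in X$ and $u^\star$ with $E^\top x^\star=0$ and $-Eu^\star-\nabla f(x^\star)\in N_X(x^\star)$.

Given an integer $T\ge1$, a failure probability $\eta\in(0,\frac12]$ and any $r_0>0$, define

$$
\tau=\frac{n^{1/4}}T,\qquad \ell=\ln\frac{2mT}\eta,\qquad B=\big\lceil5n^{3/4}\ell\sqrt T\,\big\rceil,\qquad r=\frac{r_0}\tau.\tag{3}
$$

Since $k=BT\le10n^{3/4}\ell\,T^{3/2}$, we have

$$
\tau\le5\,n^{3/4}\,(\ell/k)^{2/3}.\tag{4}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run (RLC) with the parameters (3) and $s=12R(\beta+r\|L\|)$. With probability at least $1-\eta$,*

$$
|f(x^T)-f(x^\star)|\le\max\{\sigma,\rho C\}\,\tau,\qquad\|E^\top x^T\|\le C\tau,
$$

*where*

$$
\rho=\|u^\star\|,\qquad\sigma=152\,mR^2(\beta\tau+r_0\|L\|),\qquad C=\frac{2\rho}{r_0}+\sqrt{\frac{2\sigma}{r_0}}.
$$

**Remark 2.** The gain comes from freezing the noise. With fresh noise, $z^t$ estimates the gradient of a smoothed function with variance of order $1/B$. With frozen noise, $z^t$ is an *exact* supergradient of a single concave function throughout the run. Lemma 1 shows that this function is smooth up to kinks of size $O(n\ell/B)$. The error per period is therefore of order $1/B^2$. For fixed $n$, about $\sqrt T$ calls per period suffice, where the variance bound would require about $T$.

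Call $y\in X$ an $\epsilon$-optimal answer to the query $c$ if $\langle c,y\rangle\le\min_{y'\in X}\langle c,y'\rangle+\epsilon$.

**Corollary 1.** *Let $\kappa\ge0$. In the setting of Theorem 1, suppose that each $y^{t,b}$ is only $\epsilon$-optimal, with $\epsilon\le\kappa\sigma\tau/(4T)$. Then the conclusions hold with $(1+\kappa)\sigma$ in place of $\sigma$, including in the definition of $C$.*

When the sets coincide, the same idea improves on the exponent of [5] in fixed dimension.

**Corollary 2.** *Let Assumption 1 hold with $X_1=\dots=X_m$. Suppose that all nodes use the same initial point, the same noise vectors in $\mathbb R^n$ and the same deterministic exact oracle. In (RLC), replace each block of $\nabla f(w^t)+rLw^t$ by $\frac1m\sum_j\nabla f_j(w_j^t)$. Take $B$ from (3) and $s=12R\beta$. Then $x^T$ is feasible for (1), and with probability at least $1-\eta$ its objective error is at most $152\,m\beta R^2\tau^2$.*

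*The run takes at most $T(B+m-1)$ iterations, each with at most one oracle call and one exchange. If $B\ge m$, the error is thus $O(n^{3/2}(\ell/k)^{4/3})$ after $k$ iterations.*

## V. Distributed Optimization with Composite Local Constraints

As in [1], suppose that node $i$ has a second constraint $x_i\in Y_i$, where $Y_i$ is a closed convex set with an inexpensive projection. Let $Y=\prod_iY_i$. We change only the current update in (RLC):

$$
q^t=q^{t-1}+\alpha_t\Big(\nabla f(w^t)+r\big(Lw^t+w^t-P_Y(w^t)\big)-q^{t-1}\Big).\tag{RLC-co}
$$

This adds one local projection per period.

**Assumption 3.** There are $x^\star\in X\cap Y$, $u^\star$ and $v^\star\in N_Y(x^\star)$ with $E^\top x^\star=0$ and $-Eu^\star-\nabla f(x^\star)-v^\star\in N_X(x^\star)$.

**Theorem 2.** *Let Assumptions 1 and 3 hold. Run (RLC-co) with the parameters (3), with $s=12R(\beta+r(\|L\|+1))$, and with $\epsilon$-optimal oracle answers for some $\epsilon\ge0$. With probability at least $1-\eta$,*

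$$
|f(x^T)-f(x^\star)|\le\max\{\sigma,\rho C\}\,\tau,\qquad
\left\|\begin{bmatrix}E^\top x^T\\ x^T-P_Y(x^T)\end{bmatrix}\right\|\le C\tau,
$$

*where $\rho=(\|u^\star\|^2+\|v^\star\|^2)^{1/2}$, $C=2\rho/r_0+\sqrt{2\sigma/r_0}$, and*

$$
\sigma=152\,mR^2\big(\beta\tau+r_0(\|L\|+1)\big)+4T\epsilon/\tau.
$$

## VI. Worst-Case Examples

We now show that (RC) cannot match Theorem 1. Fix a connected graph with $m\ge2$, a radius $R>0$ and a horizon $k\ge1$. Put $\gamma=1/\sqrt k$ and define a segment and two trapezoids:

$$
\begin{aligned}
K_0&=\operatorname{conv}\{(0,0),\,(0,-1)\},\\
K_j&=\operatorname{conv}\{(\pm j,0),\,(\pm3,\gamma)\},\qquad j=1,2.
\end{aligned}
$$

In example $j\in\{0,1,2\}$, let $n=2$ and $f\equiv0$. Node 1 has $X_1=\frac R4K_j$, and every other node has $X_i=\{0\}$. Node 1 starts at any vertex of its set, and its oracle returns an optimal vertex. In example 0, ties are resolved in favor of the nonzero vertex. Assumptions 1 and 2 hold with $x^\star=0$ and $u^\star=0$.

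**Theorem 3.** *Run $k$ iterations of (RC) on the three examples with the same arbitrary sequences $\alpha_t\in[0,1]$, $r_t\in\mathbb R$ and $d^t\in\mathbb R^{2m}$. In at least one example,*

$$
\|E^\top x^{k+1}\|\ge\frac R{124\sqrt k}.
$$

*If the sequences are random, with a law that does not depend on the example, then in one fixed example this inequality holds with probability at least $1/3$.*

The sequences may depend on $k$, $R$ and the graph, and they need not be monotone. In particular, the sources may be fresh or frozen noise. The theorem does not cover coefficients that adapt to the observed iterates. On all three examples, Theorem 1 gives (RLC) a consensus error of $O((\log k/k)^{2/3})$ with high probability.

**Remark 3.** Some dependence on $n$ in (4) is necessary, by the sparsity argument of [8], [9]. Let $n=2k+2$, let $X_1$ be the standard simplex, and let every other set consist of its barycenter. A convex combination of $k+1$ vertices has at least $k+1$ zero coordinates. Its distance from the barycenter is therefore at least $1/(2\sqrt{k+1})$. Hence, for methods that output such combinations, a bound of order $n^ak^{-2/3}$ up to logarithms requires $a\ge1/6$.

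## VII. Conclusion

The exponent $1/2$ is optimal for the RC iteration over all prescribed coefficients and sources, already in the plane. An RLC circuit with frozen noise raises the exponent to $2/3$ in every fixed dimension, up to a logarithm. This answers the question of [1] on alternative circuits, but it does not reach the rate $O(1/k)$ for distinct local sets. We do not know whether $2/3$ is optimal for linear circuits, or whether the noise is necessary. Our bound improves on that of [1] only for $k$ beyond roughly $n^{9/2}$. Lowering the factor $n^{3/4}$ towards $n^{1/6}$ would widen this range.

## Appendix

We first prove two lemmas on frozen noise. They give Theorem 2, from which we pass to the results of Section IV. The proof of Theorem 3 is independent of them.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be a nonempty compact set in the ball of radius $R$ about the origin. Let $\xi^1,\dots,\xi^B\sim\mathcal N(0,I_n)$ be independent, let $s>0$, and define*

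$$
\psi(p)=\frac1B\sum_{b=1}^B\min_{y\in K}\langle p+s\xi^b,y\rangle,\qquad D(p,h)=2\psi(p)-\psi(p+h)-\psi(p-h).
$$

*Fix a ball $\mathcal B$ of radius $H$ and numbers $\nu,M>0$. Except on an event of probability at most $(1+\frac{2H}\nu)^n(1+\frac{2s}{3\nu})^ne^{-M}$,*

$$
D(p,h)\le\frac{3R}s\|h\|^2+\frac{RsM^2}{B^2}+8R\nu\qquad\text{for all }p\in\mathcal B,\ \|h\|\le s/3.
$$

*Proof.* The function $g(p)=\min_{y\in K}\langle p,y\rangle$ is concave and $R$-Lipschitz. Fix $p$ and $h\ne0$. Then $D(p,h)$ is the average of the independent variables

$$
Z_b=2g(p+s\xi^b)-g(p+s\xi^b+h)-g(p+s\xi^b-h),
$$

which lie in $[0,\,2R\|h\|]$.

Let $g_s(p)=\mathbb E\,g(p+s\xi)$ with $\xi\sim\mathcal N(0,I_n)$. Since $g$ is Lipschitz, $\nabla g_s(p)=\mathbb E\,\nabla g(p+s\xi)$. Differentiating the Gaussian density gives, at every point $p$,

$$
|\langle h,\nabla^2g_s(p)h\rangle|=\frac1s\Big|\mathbb E\big[\langle\nabla g(p+s\xi),h\rangle\langle\xi,h\rangle\big]\Big|\le\frac Rs\|h\|^2.
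$$

As $\mathbb EZ_b$ is the negative of a second difference of $g_s$, it is at most $R\|h\|^2/s$.

The inequality $e^a\le1+2a$ on $[0,1]$ now yields

$$
\mathbb E\exp\Big(\frac{\sum_bZ_b}{2R\|h\|}\Big)\le\exp\Big(\frac{B\|h\|}s\Big).
$$

By Markov's inequality, with probability at least $1-e^{-M}$,

$$
D(p,h)\le\frac{2R}s\|h\|^2+\frac{2RM}B\|h\|\le\frac{3R}s\|h\|^2+\frac{RsM^2}{B^2}.\tag{5}
$$

For $h=0$, (5) holds trivially.

A ball of radius $H$ contains a $\nu$-net of at most $(1+2H/\nu)^n$ points. Take such nets in $\mathcal B$ and in $\{\|h\|\le s/3\}$. By a union bound, (5) holds at all pairs of net points, except with the stated probability.

Finally, replace an arbitrary pair $(p,h)$ by its nearest net points. Since $D$ is $4R$-Lipschitz in $p$ and $2R$-Lipschitz in $h$, it changes by at most $6R\nu$. The term $\frac{3R}s\|h\|^2$ changes by at most $\frac{3R}s\cdot\frac{2s}3\nu=2R\nu$. ∎

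The uniformity in $p$ is essential, because the points at which we use Lemma 1 depend on the noise.

**Lemma 2.** *Let $X$ be as in Assumption 1, and let $F$ be a fixed convex $\Lambda$-smooth function on $\mathbb R^{mn}$, with $\Lambda>0$. Run (RLC) with $\nabla F(w^t)$ in place of $\nabla f(w^t)+rLw^t$, with $s=12R\Lambda$, and with $\epsilon$-optimal answers. Take $\tau$ and $\ell$ from (3), and let $B\ge5n^{3/4}\ell\sqrt T$. With probability at least $1-\eta$,*

$$
F(x^T)-F(x)\le152\,\Lambda mR^2\tau^2+4T\epsilon\qquad\text{for all }x\in X.
$$

*Proof.* Put $p^t=A_tq^t$. Since $A_t\alpha_t=t$ and $A_t(1-\alpha_t)=A_{t-1}$,

$$
p^0=0,\qquad p^t-p^{t-1}=t\,\nabla F(w^t).
$$

Let $\psi_i$ be the function of Lemma 1 for the set $X_i$ and the noise of node $i$, and let $\Psi(p)=\sum_i\psi_i(p_i)$.

The point $y^{t,b}$ is $A_t\epsilon$-optimal for the query $p^t+s\xi^b$, and $A_t\le T^2$. Hence, for $1\le t\le T$ and every $p$,

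$$
\Psi(p)\le\frac1B\sum_b\langle p+s\xi^b,y^{t,b}\rangle\le\Psi(p^t)+\langle p-p^t,z^t\rangle+T^2\epsilon.\tag{6}
$$

*Step 1: two events.* The diameter of $X$ is at most $2R\sqrt m$. So $p_i^t$ lies within distance $2A_t\Lambda R\sqrt m$ of the deterministic point $A_t(\nabla F(x^0))_i$. This distance is at most $H=s\sqrt m\,T^2/6$.

Apply Lemma 1 to each of these $mT$ balls, with $\nu=s/(8T)$ and $M=5n\ell$. The total failure probability is at most

$$
mT\,(4\sqrt m\,T^3)^n(7T)^n\,e^{-M}\le(2mT)^{5n}e^{-M}=\eta^{5n}\le\eta/2.
$$

We have $M^2/B^2\le\sqrt n/T$ and $8R\nu=Rs/T$. Summing over the nodes gives

$$
2\Psi(p^t)-\Psi(p^t+h)-\Psi(p^t-h)\le\frac{\|h\|^2}{4\Lambda}+\delta,\qquad\delta=\frac{2mRs\sqrt n}T,\tag{7}
$$

for all $1\le t\le T$ and all $h$ with $\max_i\|h_i\|\le4R\Lambda$.

Next, a standard normal scalar $\zeta$ satisfies $\mathbb E\,e^{\zeta^2/4}=\sqrt2$. Since $mnB\ge M$,

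$$
\mathbb P\Big(\sum_b\|\xi^b\|^2>4mnB\Big)\le(\sqrt2/e)^{mnB}\le e^{-M/2}\le\eta/2.
$$

Outside this event, the Cauchy–Schwarz inequality gives

$$
\frac1B\sum_b\sum_i\|\xi_i^b\|\le2m\sqrt n.\tag{8}
$$

Thus (7) and (8) hold together with probability at least $1-\eta$. We assume both from now on.

*Step 2: the change of $\Psi$ in one period.* Let $t\ge2$ and $h=2\Lambda(z^{t-1}-z^t)$, so that $\max_i\|h_i\|\le4R\Lambda$. Using (6) at indices $t-1$ and $t$,

$$
\begin{aligned}
\Psi(p^{t-1}-h)&\le\Psi(p^{t-1})-\langle h,z^{t-1}\rangle+T^2\epsilon,\\
\Psi(p^{t-1}+h)&\le\Psi(p^t)+\langle p^{t-1}+h-p^t,z^t\rangle+T^2\epsilon.
\end{aligned}
$$

Insert these bounds into (7) at index $t-1$. Since $\langle h,z^{t-1}-z^t\rangle-\|h\|^2/(4\Lambda)=\Lambda\|z^t-z^{t-1}\|^2$, we obtain

$$
\langle p^t-p^{t-1},z^t\rangle+\Lambda\|z^t-z^{t-1}\|^2\le\Psi(p^t)-\Psi(p^{t-1})+\delta+2T^2\epsilon.\tag{9}
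$$

For $t=1$, use (6) with $p=0$ and the bound $\|z^1-z^0\|^2\le4mR^2$. This shows that (9) holds at $t=1$ with an additional $4\Lambda mR^2$ on the right.

*Step 3: summation.* Let $F_t$ be the linearization of $F$ at $w^t$. We have

$$
x^t-w^t=\alpha_t(z^t-z^{t-1}),\qquad A_tx^t=A_{t-1}x^{t-1}+tz^t,\qquad A_t\alpha_t^2\le2.
$$

Both inequalities in (2) then give, for every $x\in X$,

$$
\begin{aligned}
A_tF(x^t)&\le A_{t-1}F_t(x^{t-1})+tF_t(z^t)+\Lambda\|z^t-z^{t-1}\|^2\\
&\le A_{t-1}F(x^{t-1})+tF(x)+\langle p^t-p^{t-1},z^t-x\rangle+\Lambda\|z^t-z^{t-1}\|^2.
\end{aligned}
$$

Summing over $t$ and applying (9),

$$
A_T\big(F(x^T)-F(x)\big)\le\Psi(p^T)-\langle p^T,x\rangle-\Psi(0)+T\delta+2T^3\epsilon+4\Lambda mR^2.
$$

By the definition of $\Psi$ and (8),

$$
\Psi(p^T)-\langle p^T,x\rangle-\Psi(0)\le\frac sB\sum_b\max_{y\in X}\langle\xi^b,x-y\rangle\le4mRs\sqrt n.
$$

With $T\delta=2mRs\sqrt n$ and $s=12R\Lambda$, it follows that

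$$
A_T\big(F(x^T)-F(x)\big)\le76\,\Lambda mR^2\sqrt n+2T^3\epsilon.
$$

Dividing by $A_T\ge T^2/2$ proves the lemma. ∎

*Proof of Theorem 2.* Define

$$
\omega(x)=\big(\|E^\top x\|^2+\|x-P_Y(x)\|^2\big)^{1/2},\qquad F=f+\tfrac r2\,\omega^2.
$$

The function $F$ is convex and $\Lambda$-smooth with $\Lambda=\beta+r(\|L\|+1)$, and (RLC-co) is the iteration of Lemma 2 for this $F$. Since $\omega(x^\star)=0$ and $r=r_0/\tau$, with probability at least $1-\eta$,

$$
f(x^T)-f(x^\star)+\tfrac r2\,\omega(x^T)^2\le\sigma\tau.\tag{10}
$$

Assumption 3, the convexity of $f$ and the inequality $\langle v^\star,P_Y(x^T)-x^\star\rangle\le0$ give

$$
\begin{aligned}
0&\le\langle\nabla f(x^\star)+Eu^\star+v^\star,\ x^T-x^\star\rangle\\
&\le f(x^T)-f(x^\star)+\langle u^\star,E^\top x^T\rangle+\langle v^\star,x^T-P_Y(x^T)\rangle\\
&\le f(x^T)-f(x^\star)+\rho\,\omega(x^T).
\end{aligned}\tag{11}
$$

Combining (10) and (11) yields $\frac r2\omega(x^T)^2-\rho\,\omega(x^T)\le\sigma\tau$. Therefore

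$$
\omega(x^T)\le\frac{2\rho}r+\sqrt{\frac{2\sigma\tau}r}=C\tau.
$$

Using (10) and (11) again, $-\rho C\tau\le f(x^T)-f(x^\star)\le\sigma\tau$. ∎

*Proof of Theorem 1 and Corollary 1.* Repeat the last proof with $Y=\mathbb R^{mn}$ and $v^\star=0$. The projection term vanishes, so we may take $\Lambda=\beta+r\|L\|$. Theorem 1 is the case $\epsilon=0$. In Corollary 1, the additional term $4T\epsilon$ is at most $\kappa\sigma\tau$. ∎

*Proof of Corollary 2.* By induction, all nodes hold the same iterates. Each node therefore runs the iteration of Lemma 2 with a single block and the $\beta$-smooth function $F=\frac1m\sum_if_i$. Multiplying the bound of that lemma by $m$ gives the objective error.

The product of the matrices $I-L/\lambda$ over the distinct nonzero eigenvalues $\lambda$ of $L$ is the orthogonal projection onto the kernel of $L$. It replaces every block by the network average. So the average gradient takes at most $m-1$ exchanges per period. If $B\ge m$, the run has between $BT$ and $2BT$ iterations, and (4) gives the stated rate. ∎

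*Proof of Theorem 3.* After rescaling the sets and the sources, we may assume $R=4$. All nodes other than node 1 stay at the origin. We drop the node index, so that $x^t,y^t,d^t\in\mathbb R^2$ refer to node 1. Subscripts on these vectors now denote coordinates.

If node 1 has degree $\theta\ge1$, its query is $c^t=\theta r_tx^t+d^t$, and the consensus error is $\sqrt\theta\,\|x^t\|$. Let $\varepsilon$ be the largest value of $\|x^{k+1}\|$ among the three examples. It suffices to show that $\varepsilon\ge1/(31\sqrt k)$.

Put $y^0=x^1$ and $\alpha_0=1$, and define

$$
\lambda_t=\alpha_t\prod_{l=t+1}^k(1-\alpha_l),\qquad\mu_t=\sum_{l<t}\lambda_l,\qquad S^t=\sum_{l<t}\lambda_ly^l.
$$

The weights $\lambda_0,\dots,\lambda_k$ are nonnegative, sum to one, and are the same in all three examples. Unrolling (RC) gives $S^t=\mu_tx^t$ for $1\le t\le k+1$. In particular, $S^{k+1}=x^{k+1}$.

*Step 1: few answers leave the horizontal axis.* In each example, the second coordinates of the vertices are all nonnegative or all nonpositive. Hence $|S_2^t|\le|S_2^{k+1}|\le\varepsilon$ for every $t$.

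Call $t\in\{0,\dots,k\}$ *flat* if $y_2^t=0$ in all three examples. A nonzero second coordinate has absolute value $1$ in example 0 and $\gamma$ in the other two. So the total weight $W$ of the indices that are not flat satisfies

$$
W\le\varepsilon+2\varepsilon/\gamma\le3\varepsilon/\gamma.\tag{12}
$$

*Step 2: at flat indices, examples 1 and 2 nearly agree.* Let $\Delta_t$ be the value of $S_1^t$ in example 1 minus its value in example 2. We claim that

$$
|\Delta_t|\le4\gamma\varepsilon\qquad\text{for every flat }t.\tag{13}
$$

If $\mu_t=0$, then $\Delta_t=0$. Otherwise $c^t=aS^t+d^t$, where $a=\theta r_t/\mu_t$ is the same in all three examples.

In example 0 the oracle returned the origin. By the tie rule, $c_2^t<0$ there, and so $d_2^t<|a|\varepsilon$. Consequently $c_2^t<2|a|\varepsilon$ in examples 1 and 2.

In example $j\in\{1,2\}$ the oracle returned one of the vertices $(\pm j,0)$. Comparing with the vertices $(\pm3,\gamma)$ gives $-j|c_1^t|\le-3|c_1^t|+\gamma c_2^t$. Since $3-j\ge1$, in both examples

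$$
|aS_1^t+d_1^t|=|c_1^t|\le\gamma c_2^t<2\gamma|a|\varepsilon.
$$

The strict inequality forces $a\ne0$. The source $d_1^t$ is common to the two examples, so the triangle inequality gives $|a\Delta_t|\le4\gamma|a|\varepsilon$. This proves (13).

*Step 3: each flat index separates examples 1 and 2.* At a flat index, $y_1^t=\pm1$ in example 1 and $y_1^t=\pm2$ in example 2. Hence $|\Delta_{t+1}-\Delta_t|\ge\lambda_t$. At every index, $|\Delta_{t+1}-\Delta_t|\le6\lambda_t$.

For a flat $t$, let $t'$ be the next flat index, or $k+1$ if there is none. Then

$$
\lambda_t\le|\Delta_t|+|\Delta_{t'}|+6\sum_{t<l<t'}\lambda_l.
$$

Sum this over all flat $t$. Using (13), $\Delta_0=0$ and $|\Delta_{k+1}|\le2\varepsilon$, we obtain

$$
1-W\le8k\gamma\varepsilon+2\varepsilon+6W.
$$

By (12) and $\gamma=1/\sqrt k$,

$$
1\le\varepsilon\,(8k\gamma+2+21/\gamma)\le31\,\varepsilon\sqrt k.
$$

This proves the first claim. For random sequences, it holds for every realization. The probabilities of the inequality in the three examples therefore sum to at least one, which proves the second claim. ∎
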